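\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{result}{Result}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\fL}{\mathfrak{L}}
\newcommand{\fQ}{\mathfrak{Q}}
\newcommand{\pt}[1]{\langle #1\rangle}

\title{A Short Proof of Counterfactual Identifiability\\
with Categorical Background Variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Counterfactual distributions cannot in general be recovered from observational data.
De Brouwer (2022) gave a positive result for responses driven by a hidden category:
the expected Wasserstein error is asymptotically at most the within-category
deviation $\delta$, and it is zero for additive noise. We prove both statements in
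one page, without appealing to any theorem on mixtures. A partition of the domain
into closed sets fixes the labels, and a single coupling gives both bounds. We also
spell out two conventions on which the original proof relies, and show that the
result is false if either is dropped.
\end{abstract}

\section{Introduction}

A counterfactual query concerns an individual whose response to one treatment has
already been seen. For a patient who received the dose $t$ and responded with $y$,
it asks for the response of the same patient to another dose $t'$. The data never
contain both responses, so any answer rests on assumptions that link them.

De Brouwer~\cite{debrouwer} takes this link to be a hidden category, such as a
disease stage. The response at each dose is then a finite mixture. One infers the
category from $y$ and predicts with the matching component at $t'$. Result~3.1 of
that paper bounds the error of this procedure. Its proof imports an identifiability
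theorem for mixtures, builds an operator that assigns labels to components, and
propagates the labels by comparing distances at nearby points. It then computes the
transport cost through a sequence of double integrals, and treats additive noise by
a separate calculation.

Most of this can be removed. The points at which a given relabelling is correct form
a closed set, so on a connected domain one relabelling is correct everywhere. The
causal model itself then supplies the transport plan, because the counterfactual
response and its prediction from the true category are defined on the same
probability space.

\paragraph{Contributions}
\begin{itemize}
\item We give a short, self-contained proof of both parts of
\cite[Result~3.1]{debrouwer}, with the same estimators and the same threshold, in any
dimension and on any connected domain. The whole proof is Appendix~\ref{app:proof}.
\item We state the meaning that the original proof gives to ``continuity'' and to
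``estimator'', and show by counterexamples that neither convention can be omitted.
\item As a complement, which the proof does not use, we construct a convergent
estimator for a class of models that includes the Gaussian ones.
\end{itemize}

\section{Background}

\subsection{Problem Setup}

We observe $N$ independent copies of covariates $X$, a treatment $T$ and a response
$Y\in\R^d$. The pair $(X,T)$ ranges over a connected space
$\cS=\mathcal X\times\mathcal T$. The potential response to $t$ is
$Y_t=f_Y(X,t,U_\epsilon)$, where $U_\epsilon$ is hidden, and $Y=Y_T$. The target is
the law $\nu_{t'}(x,y,t)$ of $Y_{t'}$ given $(X,Y,T)=(x,y,t)$. Errors are measured by
$W_1(P,Q)=\inf\E\|V-V'\|$, where the norm is Euclidean and the infimum is over all
couplings of $V\sim P$ and $V'\sim Q$.

We write $\pt{v}$ for the point mass at $v$ and identify a density with its law. A
\emph{mixing measure} $\Lambda=\sum_k\omega_k\pt{\gamma_k}$ is an unordered finite
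list of distinct laws with positive weights that sum to one. Its \emph{mixture} is
$m(\Lambda)=\sum_k\omega_k\gamma_k$. We fix a metric $\rho$ on laws, such as the
Hellinger distance.

\subsection{Assumptions on the Causal Model}

\begin{assumption}[Categorical background variable]\label{a:cat}
$U_\epsilon=(U_Z,U_\eta)$, where $U_Z\in\{1,\dots,K\}$ and the noise $U_\eta$ is
independent of $(X,T,U_Z)$.
\end{assumption}

For $s\in\cS$, let $\gamma_k(s)$ and $\mu_k(s)$ be the density and the mean of
$f_Y(s,k,U_\eta)$, and let $\omega_k(s)=P(U_Z=k\mid (X,T)=s)$. Given $(X,T)=s$, the
response has density $\gamma(s)=\sum_k\omega_k(s)\gamma_k(s)$. As
in~\cite{debrouwer}, the noise is called \emph{additive} if
\begin{equation}\label{eq:add}
f_Y(s,k,U_\eta)=\mu_k(s)+\Sigma_k(s)U_\eta,\qquad U_\eta\sim\mathcal N(0,I),
\end{equation}
where $\Sigma_k(s)$ is the positive definite square root of the covariance of
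$\gamma_k(s)$.

\begin{assumption}[Continuity]\label{a:cont}
The $K$ maps $s\mapsto\Phi(\gamma_k(s))$ are continuous and take distinct values at
each $s$. Here $\Phi$ is either the sequence of all mixed moments, with the product
topology, or the law itself, with the metric $\rho$.
\end{assumption}

This is our first convention. The assumption in~\cite{debrouwer} is worded as
continuity of the moments, and the proof there uses it as $\rho$-continuity of the
$K$ distinct components. We accept either reading. Under the first, the moments must
tell the components apart, which is automatic for distinct moment-determinate laws,
such as Gaussian or bounded ones. Section~\ref{sec:ex1} shows that the result is false
without this proviso.

\begin{definition}[Clusterable family~\cite{aragam,debrouwer}]\label{d:clus}
Let $\fQ_1\subset\fQ_2\subset\cdots$ be families of mixing measures on which $m$ is
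injective, those in $\fQ_L$ having at most $L$ atoms. A family $\fL$ of mixing
measures with $K$ atoms is \emph{clusterable} if there are maps $\chi_L$ such that,
for every $\Lambda\in\fL$:
\begin{itemize}
\item[(a)] $m(\Lambda)$ has a unique $\rho$-nearest mixture $m(\Omega_L)$ with
$\Omega_L\in\fQ_L$, and $m(\Omega_L)\to m(\Lambda)$;
\item[(b)] for large $L$, $\chi_L(\Omega_L)$ sorts the atoms of $\Omega_L$ into $K$
groups, whose total weights and normalized mixtures converge to the weights and
components of $\Lambda$.
\end{itemize}
\end{definition}

\begin{assumption}[Clusterability]\label{a:clus}
The mixing measures $\sum_k\omega_k(s)\pt{\gamma_k(s)}$ belong to a given clusterable
family $\fL$, and $\E_{V\sim\gamma_k(s)}\|V-\mu_k(s)\|\le\delta$ for all $k$ and $s$.
\end{assumption}

\section{Methods}

\subsection{Identifiability and Reconstruction of Counterfactuals}

A \emph{fit} consists of weights $\hat\omega_k(s)$, densities $\hat\gamma_k(s)$ and
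means $\hat\mu_k(s)$ computed from the $N$ observations. In the additive case the
fitted densities are $\mathcal N(\hat\mu_k(s),\hat\Sigma_k(s)^2)$, with
$\hat\Sigma_k(s)$ positive definite. For $s=(x,t)$ and $s'=(x,t')$, the estimator
of~\cite{debrouwer} is
\begin{equation}\label{eq:est}
\hat\nu^N_{t'}(x,y,t)=\sum_k\hat p_k(y)\,\pt{\hat g_k(y)},\qquad
\hat p_k(y)=\frac{\hat\omega_k(s)\,\hat\gamma_k(s)(y)}
{\sum_j\hat\omega_j(s)\,\hat\gamma_j(s)(y)},
\end{equation}
where $0/0$ is read as $1/K$ and
\begin{equation}\label{eq:g}
\hat g_k(y)=
\begin{cases}
\hat\mu_k(s') & \text{in general,}\\
\hat\mu_k(s')+\hat\Sigma_k(s')\hat\Sigma_k(s)^{-1}\big(y-\hat\mu_k(s)\big)
& \text{for additive noise.}
\end{cases}
\end{equation}

Our second convention concerns the limit $N\to\infty$. The original proof specifies
no fitting procedure, and takes the estimates of identified quantities to converge to
their true values. We ask only that the fit converge to \emph{some} admissible model
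that explains the factual data.

\begin{definition}[Factual consistency]\label{d:fit}
A fit is \emph{factually consistent} if there is a model
$(\tilde\omega_k,\tilde\gamma_k)_{k\le K}$ with the following properties. It
satisfies Assumption~\ref{a:cont} with the same $\Phi$, its mixing measures lie in
$\fL$, and $\sum_k\tilde\omega_k(s)\tilde\gamma_k(s)=\gamma(s)$ for all $s$. For each
$s$, the fitted weights, densities (in $L^1$) and means converge almost surely to
those of this model, after a relabelling that may depend on the sample but not on~$s$.
\end{definition}

Section~\ref{sec:ex2} shows that some convention of this kind is unavoidable.

\begin{result}[De Brouwer~\cite{debrouwer}]\label{r:main}
Let $\cS$ be connected, let Assumptions~\ref{a:cat}--\ref{a:clus} hold, and let
$\hat\nu^N$ come from any factually consistent fit. For all $x,t,t'$, almost surely,
\[
\lim_{N\to\infty}\E_{Y\sim\gamma(x,t)}
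\Big[W_1\big(\nu_{t'}(x,Y,t),\hat\nu^N_{t'}(x,Y,t)\big)\Big]\le\delta .
\]
If the noise is additive, then for every $y$,
\[
\lim_{N\to\infty}W_1\big(\nu_{t'}(x,y,t),\hat\nu^N_{t'}(x,y,t)\big)=0 .
\]
\end{result}

Appendix~\ref{app:proof} contains the proof. It needs no continuity of the weights,
no paths in $\cS$ and no density for the counterfactual law.

\subsection{A Factually Consistent Fit}

We add a sufficient condition under which such a fit can be written down. For ordered
lists $a=(\omega_k,\gamma_k)_{k\le K}$ with finite means and with mixing measure in
$\fL$, put
\[
D(a,a')=\max_k\big(|\omega_k-\omega'_k|+\|\gamma_k-\gamma'_k\|_{L^1}
+\|\mu_k-\mu'_k\|\big),\qquad \bar D(a,a')=\min_\sigma D(\sigma a,a'),
\]
where $\sigma$ runs over the permutations of the list. Call $\fL$ \emph{stable} if
weak convergence $m(a_n)\to m(a)$ implies $\bar D(a_n,a)\to0$. Let $a(s)$ be the true
list at $s$.

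\begin{result}\label{r:fit}
Let Assumptions~\ref{a:cat}--\ref{a:clus} hold, and let $\cS$ be a path-connected
subset of a Euclidean space, contained in the support of $(X,T)$. If $\fL$ is stable
and $s\mapsto a(s)$ is $D$-continuous, then a factually consistent fit can be built
from the data, $\cS$ and $\fL$. Both conditions hold when the noise is additive, the
weights are continuous (for instance constant), and $\fL$ is restricted to
nondegenerate Gaussian components.
\end{result}

The construction is in Appendix~\ref{app:fit}.

\section{Related Work}

Counterfactuals are usually identified by restricting the structural equations, for
example to bijective mechanisms under further conditions~\cite{nasr}. Other work
describes the ambiguity that remains~\cite{braun}. The categorical setting,
Result~\ref{r:main} and the estimator~\eqref{eq:est} are due to De
Brouwer~\cite{debrouwer}, whose proof is the only earlier one that we know of. The
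ideas of fixing labels by continuity and of transporting mass category by category
also come from that proof. Our contribution is a more direct way of carrying them out.

Clusterability was introduced by Aragam et al.~\cite{aragam}, and
Appendix~\ref{app:point} is the observation behind their identifiability theorem.
Appendix~\ref{app:labels} is the classical argument for uniqueness of lifts to a
covering space~\cite[Proposition~1.34]{hatcher}. Label matching is well studied for
mixtures of regressions~\cite{huang,wang,aragamyang}. Our first example combines the
splicing of curves in~\cite{aragamyang} with Heyde's densities~\cite{heyde}. The
second uses the Baire-class obstruction to consistent estimation, an idea going back
to Le Cam and Schwartz~\cite{lecam}. Appendix~\ref{app:fit} combines nearest
neighbours~\cite{stone} with minimum-distance estimation~\cite{wolfowitz}.

\section{Examples}

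We now show that neither convention can be dropped. In both examples $X$ plays no
role, $T$ is standard normal, and $Z=U_Z$ is uniform on $\{-1,1\}$ and independent of
$(X,T)$.

To verify Definition~\ref{d:clus}, it suffices to check that $m$ is injective on
$\fL$. Indeed, pick a law $q\notin m(\fL)$, and set $\fQ_1=\{\pt q\}$ and
$\fQ_L=\fQ_1\cup\fL$ for $L\ge2$. Then $\Omega_L=\Lambda$ for $L\geq 2$, and each
atom forms its own group.

\subsection{Components with Equal Moments}\label{sec:ex1}

The standard lognormal density $A(y)$ and the density
$B(y)=A(y)(1+\sin(2\pi\log y))$ have the same moments~\cite{heyde}. Generate
$\epsilon_1\sim A$ and $\epsilon_{-1}\sim B$ from $U_\eta$, and consider the two models
\[
Y_t=\epsilon_Z+Zt,\qquad
Y'_t=\begin{cases}\epsilon_Z+Zt,& t\le0,\\ \epsilon_{-Z}-Zt,& t>0.\end{cases}
\]
They have the same mixing measure at every $t$. In each, the two components are
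distinct, all moments are continuous in $t$, and $\delta=2\sqrt e$ is a valid
threshold. The variance of the mixture determines $|t|$. For $t\ne0$, the
characteristic functions of the mixtures at $t$ and $-t$ differ by
$i\sin(ut)(\varphi_A(u)-\varphi_B(u))\not\equiv0$. Hence $m$ is injective on these
mixing measures.

Fix a factual treatment $t\le0$. Since the components differ,
$c=\E\,|\E[Z\mid Y_t]|>0$. As $W_1$ dominates the distance between means, the expected
$W_1$ distance between the two counterfactual laws at $t'>0$ is at least
\[
\E\,\big|\E[2Zt'+\epsilon_Z-\epsilon_{-Z}\mid Y_t]\big|\ge 2ct'-\delta .
\]
For large $t'$ this exceeds $2\delta$. The data have the same law in both models, so
no estimator is within $\delta$ of both.

\subsection{An Identified Model with No Estimator}\label{sec:ex2}

Let $U_\eta=(\xi_1,\dots,\xi_4)$ be standard normal, and let $R_\alpha$ be the planar
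rotation by the angle $\alpha$. For $\theta\in\R$, put
$b=\mathbf 1_{\mathbb Q}(\theta)$ and
\[
Y_t=\Big(\theta+\xi_1,\ \ t+\xi_2,\ \
Z\,R_{\pi b\min(t,0)}\big(|\xi_3|+\max(t,0),\ \xi_4\big)\Big)\in\R^4 .
\]
The moments are continuous in $t$, the two component means differ, and $\delta=2$ is
valid because each component has total variance at most $4$. The mean of the mixture
reveals $(\theta,t)$, so $m$ is injective on the family of all these mixing measures.
Thus Assumptions~\ref{a:cat}--\ref{a:clus} hold.

The vector $Z(|\xi_3|,\xi_4)$ is standard normal, so the rotation does not affect the
observed law. That law is therefore continuous in $\theta$ in total variation. Take
$t=-1$ and $t'=3$, and let $\phi$ be the third coordinate clipped to $[-3,3]$. Under
the true counterfactual law, $\phi$ equals $3(-1)^b\operatorname{sign}\phi(y)$. For any
measurable estimator, define
\[
F_N(\theta)=\E_\theta\Big[\operatorname{sign}\phi(Y)\int\phi\;
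d\hat\nu^N_{3}(x,Y,-1)\Big],
\]
averaging over the sample and an independent $Y\sim\gamma(x,-1)$. This is the
expectation of a bounded statistic, so it is continuous in $\theta$.

Suppose that the first bound of Result~\ref{r:main} held for every $\theta$. Since
$\phi$ is bounded and $1$-Lipschitz, Fatou's lemma would give
$\limsup_N|F_N(\theta)-3(-1)^b|\le2$. The functions $F_N$, clipped to $[-1,1]$, would
then converge pointwise to $(-1)^{\mathbf 1_{\mathbb Q}(\theta)}$. This contradicts
Baire's theorem that a pointwise limit of continuous functions on $\R$ has a point of
continuity.

\section{Conclusion}

Counterfactual identifiability with a categorical background variable comes down to
two facts: a locally constant labelling of a connected space is constant, and any
joint law is a transport plan. Clusterability is needed only to make the mixture
determine its components, so any other condition with that effect would serve equally
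well. Estimation is a separate question, which Result~\ref{r:fit} answers for stable
families. We give no rates, and we make no claim about the convergence of the
training algorithm of~\cite{debrouwer}.

\appendix

\section{Proof of Result~\ref{r:main}}\label{app:proof}

We show that the limit of the fit is the true model, bound the error of the true
model's prediction, and pass to the limit.

\subsection{Identifiability at a Fixed Point}\label{app:point}

In Definition~\ref{d:clus}, the mixture $m(\Lambda)$ determines every $\Omega_L$,
hence every grouping $\chi_L(\Omega_L)$, hence the limit $\Lambda$. So at each $s$ the
list $(\tilde\omega_k(s),\tilde\gamma_k(s))_k$ is a permutation of the true list.

\subsection{Identifiability of the Labels}\label{app:labels}

Since the values $\Phi(\gamma_k(s))$ are distinct, this permutation is unique, and it
equals $\sigma$ exactly on the set
\[
\cS_\sigma=\big\{s:\ \Phi(\tilde\gamma_k(s))=\Phi(\gamma_{\sigma(k)}(s))
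\text{ for all }k\big\}.
\]
These finitely many sets partition $\cS$ and are closed by continuity, so they are
also open. As $\cS$ is connected, one of them is all of $\cS$. A global relabelling
does not change~\eqref{eq:est}, so we may assume that the fit converges to the true
weights, densities and means.

\subsection{Bounds}

Condition on $(X,T)=s=(x,t)$, and write $s'=(x,t')$ and $\nu(y)=\nu_{t'}(x,y,t)$.
Define $p_k$, $g_k$ and $\bar\nu(y)=\sum_kp_k(y)\pt{g_k(y)}$ by putting the true
parameters in \eqref{eq:est} and~\eqref{eq:g}. By Bayes' rule, $\bar\nu(y)$ is the law
of $g_{U_Z}(Y)$ given $Y=y$. The pair $(Y_{t'},g_{U_Z}(Y))$ therefore couples $\nu(y)$
with $\bar\nu(y)$, and
\begin{equation}\label{eq:couple}
W_1\big(\nu(y),\bar\nu(y)\big)\le\E\big[\,\|Y_{t'}-g_{U_Z}(Y)\|\ \big|\ Y=y\big].
\end{equation}
In the general case, the right side averages over $y$ to
$\E\|Y_{t'}-\mu_{U_Z}(s')\|$. This is at most $\delta$, because
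$Y_{t'}\sim\gamma_k(s')$ given $U_Z=k$, by Assumption~\ref{a:cat}. In the additive
case the right side is zero, because \eqref{eq:add} gives $Y_{t'}=g_{U_Z}(Y)$.

\subsection{Passing to the Limit}

Moving first the atoms and then the surplus mass gives
\begin{equation}\label{eq:plug}
W_1\big(\hat\nu^N_{t'}(x,y,t),\bar\nu(y)\big)\le\max_k\|\hat g_k(y)-g_k(y)\|
+\max_{i,j}\|g_i(y)-g_j(y)\|\sum_k|\hat p_k(y)-p_k(y)| .
\end{equation}
In the general case, $\hat g_k$ and $g_k$ do not depend on $y$, and
$\hat g_k\to g_k$. The fitted densities converge in $L^1$, hence in probability at
$Y\sim\gamma(s)$, and $\gamma(s)(Y)>0$ almost surely. So $\hat p_k(Y)\to p_k(Y)$ in
probability and, being bounded, in mean. Thus \eqref{eq:plug} tends to zero in mean.
In the additive case, convergence of Gaussian laws is convergence of their
parameters, so \eqref{eq:plug} tends to zero at every $y$.

By the triangle inequality, the two limits in Result~\ref{r:main} exist and equal
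$\E\,W_1(\nu(Y),\bar\nu(Y))\le\delta$ and $W_1(\nu(y),\bar\nu(y))=0$ respectively.\qed

\section{Proof of Result~\ref{r:fit}}\label{app:fit}

\subsection{Construction}

Metrize weak convergence by
$\beta(P,Q)=\sum_i2^{-i}|\int f_i\,dP-\int f_i\,dQ|$, where $(f_i)$ is a
convergence-determining sequence of continuous functions $\R^d\to[0,1]$. Fix a
sequence of lists whose mixtures are $\beta$-dense among the mixtures of all lists.
Fix also a base point $s_0$ and, for each $s$, a path $c:[0,1]\to\cS$ from $s_0$
to~$s$.

For $0\le j\le N$, put $s_j=c(j/N)$. Let $G_j$ be the empirical law of the responses
of the $\lceil\sqrt N\rceil$ observations whose $(X,T)$ is nearest to $s_j$, with ties
broken by index. Let $\hat a_j$ be the first list in our sequence that minimizes
$\beta(m(\cdot),G_j)$ up to $1/N$. For $j=0,\dots,N-1$ in turn, reorder
$\hat a_{j+1}$ so that it is $D$-closest to $\hat a_j$. The fit at $s$ is $\hat a_N$.

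\subsection{Convergence}

All limits below hold almost surely. Cover the path by finitely many
$\varepsilon$-balls centred on it. Each has positive probability, so each eventually
contains $\lceil\sqrt N\rceil$ observations. From then on, the selected neighbours of
every $s_j$ lie within $2\varepsilon$ of it. Since $\gamma$ is continuous and the path
is compact, the mean of $\int f_i\,dG_j$, given all covariates and treatments,
differs from $\int f_i\,d\gamma(s_j)$ by $o(1)$ uniformly in $j$. For fixed $i$,
Hoeffding's inequality bounds the probability of a deviation larger than
$\varepsilon$ from this mean, for some $j$, by $2(N+1)e^{-2\varepsilon^2\sqrt N}$.
This is summable, so $\max_j\beta(G_j,\gamma(s_j))\to0$, and
\[
\max_j\beta\big(m(\hat a_j),\gamma(s_j)\big)
\le2\max_j\beta\big(G_j,\gamma(s_j)\big)+1/N\to0 .
\]
It follows that $e_N=\max_j\bar D(\hat a_j,a(s_j))\to0$. Otherwise there is a
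subsequence on which $e_N$ stays away from zero and the maximizing points $s_j$
converge to some $s_*$. Along it $m(\hat a_j)\to m(a(s_*))$ and
$D(a(s_j),a(s_*))\to0$, which contradicts stability.

By continuity and compactness,
\[
h_N=\max_jD\big(a(s_j),a(s_{j+1})\big)\to0,\qquad
\Delta=\min_{u\in[0,1]}\ \min_{\sigma\ne\mathrm{id}}
D\big(\sigma a(c(u)),a(c(u))\big)>0 .
\]
Apply to all the $\hat a_j$ the permutation that best aligns $\hat a_0$ with
$a(s_0)$. It does not depend on $s$. Suppose that $D(\hat a_j,a(s_j))\le e_N$. An
ordering of $\hat a_{j+1}$ within $e_N$ of $a(s_{j+1})$ is then within $2e_N+h_N$ of
$\hat a_j$, and every other ordering is at distance at least $\Delta-2e_N-h_N$. Once
$4e_N+2h_N<\Delta$, the construction picks the former. By induction,
$D(\hat a_N,a(s))\le e_N\to0$.

\subsection{The Additive Noise Case}

For nondegenerate Gaussians, convergence of the moments, of the parameters and of the
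laws (weakly, in Hellinger distance or in $L^1$) are all equivalent. So
Assumption~\ref{a:cont}, read in any of these senses, and continuity of the weights
make $a(\cdot)$ $D$-continuous.

For stability, let $m(a_n)\to m(a)$ weakly. Every subsequence has a further one along
which the weights converge. A component with positive limiting weight is eventually
dominated by a fixed multiple of $m(a_n)$. It is therefore tight, and along a further
subsequence it converges to a Gaussian law. The weighted sum of these limits is
$m(a)$, which has a density, so the limits are nondegenerate. Distinct nondegenerate
Gaussian densities on $\R^d$ are linearly independent~\cite{ys}. As $a$ has $K$
distinct components, all $K$ limiting weights are positive, and the limiting list is a
permutation of $a$. Hence $\bar D(a_n,a)\to0$.\qed

\end{document}
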